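# The biregular graph problem with periodic degrees is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Kostylev and Tan decide two-variable logic with ultimately periodic counting through a graph problem. Given matrices of fixed and periodic degrees, is there a nonempty complete edge-colored bipartite graph, or digraph, with those degrees? They place this problem in NEXP and give no lower bound. We show that it is NEXP-complete when all numbers, including the period, are in binary, even for matrices with a bounded number of columns. The same holds when the part sizes are given in binary. Consequently, existential Presburger formulas for the possible sizes cannot be computed in time $2^{s^{o(1)}}$ from matrices of length $s$. For finite bipartite graphs we also locate the source of the hardness: the problems become NP-complete if the period is in unary, or if the number of colors is bounded by a constant that is at least three.

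## 1. Introduction

Satisfiability is NEXP-complete for two-variable first-order logic [7] and for its extension $\mathrm C^2$ by counting quantifiers [15]. One way to analyze these logics is the *biregular graph method* of Kopczyński and Tan [9]. A structure is cut into complete edge-colored bipartite graphs and digraphs, and the counting quantifiers become constraints on degrees. One then shows that the possible sizes of such graphs are definable in Presburger arithmetic.

Benedikt, Kostylev and Tan [1] extended the method to ultimately periodic counting. Their constraints are matrices with a row for each color and a column for each part of the vertex set. An entry prescribes either an exact degree or an arithmetic progression of degrees. Their central theorems construct Presburger formulas for the possible part sizes, and imply that the existence of a graph can be decided in NEXP [1, Corollary 3.4]. They report having no non-trivial lower bounds for the graph problems [1, Section 8.1]. NP-hardness follows from work on discrete tomography [4], and we know of no stronger earlier bound.

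One might expect the true complexity to be NP. The input lists every color and every part explicitly, and it treats all vertices of a part alike. Other problems with exponentially many interchangeable objects have short certificates [11].

In this paper we show that the NEXP bound is optimal when the period is written in binary. This holds for bipartite graphs and for digraphs, with or without prescribed part sizes, and with at most 200 columns. So the graph problem alone is as hard as satisfiability of $\mathrm C^2$. The reason is that a long period lets each vertex choose whether to have no edges of a color or many. These choices can be made to spell out addresses, and the constraints can force exponentially many different addresses to occur.

We also show that, for finite bipartite graphs, any such lower bound needs both a long period and many colors. Without either one, the NEXP bound of [1] improves to NP. Our results concern the graph problems; they do not give a new lower bound for the logic of [1].

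**Organization.** Section 2 defines the problems. Section 3 states the results and derives the lower bound from two lemmas, which are proved in Sections 4 and 5. Sections 6 and 7 prove the upper bounds. Section 8 discusses related work, and Section 9 concludes.

## 2. Preliminaries

Numbers are written in binary unless we say otherwise. Reductions are polynomial-time many-one reductions.

**Degree matrices.** We follow the notation of [1]. The *period* $p\ge1$ is part of the input. For $a\in\mathbb N$, the *fixed entry* $a$ permits only the degree $a$, and the *periodic entry* $a^{+p}$ permits $a,a+p,a+2p,\dots$. In both cases $a$ is the *offset*. A *degree matrix* is a matrix of such entries. It is *simple* if no row contains entries of both kinds. We do not use the entry $\infty$, which [1] also allows.

**Biregular graphs and regular digraphs.** A $t$-color bipartite graph with sides $U,V$ gives each pair in $U\times V$ at most one of $t$ colors. It is *complete* if every pair has a color. Let $A$ and $B$ be degree matrices with $t$ rows and with $m$ and $n$ columns. The graph is *$A|B$-biregular* if $U$ and $V$ can be partitioned into possibly empty *parts* $U_1,\dots,U_m$ and $V_1,\dots,V_n$ so that, for each color $c$:

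- $A_{c,i}$ permits the $c$-degree of every vertex in $U_i$;
- $B_{c,j}$ permits the $c$-degree of every vertex in $V_j$.

Its *size* is $\bar M|\bar N$, where $M_i=|U_i|$ and $N_j=|V_j|$.

A $t$-color digraph has no loops and at most one colored arc on each unordered pair of vertices. It is *complete* if every pair has an arc. It is *$A|B$-regular* if its vertices can be partitioned so that column $i$ of $A$ permits the outdegrees in part $i$, and column $i$ of $B$ permits the indegrees.

**The problems.** Each of the following has a bipartite version, stated here, and a digraph version.

- *Membership:* given $A,B,\bar M,\bar N$, is there an $A|B$-biregular graph of size $\bar M|\bar N$?
- *Complete membership:* the same question for complete graphs.
- *Existence:* given $A,B$, is there a nonempty complete $A|B$-biregular graph?
- *Finite existence:* the same question for finite graphs.

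**Known results.** We use the following facts.

- **(F1)** *Succinct 3SAT* is NEXP-complete [14, Chapter 20]. The input is a circuit that maps a clause name in $\{0,1\}^h$ and an index $j\in\{1,2,3\}$ to the $j$th literal of that clause. Variables have names in $\{0,1\}^k$.
- **(F2)** Let $X\subseteq\mathbb Z^d$ be finite, with entries at most $a$ in absolute value. Every nonnegative integer combination of $X$ is such a combination of at most $2d\log_2(4da)$ members of $X$ [5].
- **(F3)** If $\mu$ linear equations in $\nu$ unknowns, with integer data at most $a$ in absolute value, have a solution in $\mathbb N$, then they have one with entries at most $\nu(\mu a)^{2\mu+1}$ [13]. In particular, truth of existential Presburger sentences is in NP.
- **(F4)** A sum of $M$ independent $0/1$ variables differs from its mean by more than $\eta M$ with probability at most $2\exp(-2\eta^2M)$ [8].

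## 3. The complexity of constrained biregular graph problems

### 3.1. Results

**Theorem 3.1.** *With all numbers in binary, membership, complete membership, existence and finite existence are NEXP-complete, both for bipartite graphs and for digraphs. Hardness holds for matrices with at most 200 columns. For the two bipartite membership problems, the matrices can in addition be taken to be simple.*

Thus bounding the number of columns does not help. Bounding the rows or the period does.

**Theorem 3.2.** *For bipartite graphs, membership, complete membership and finite existence are NP-complete under either of the following restrictions:*

1. *the period is in unary, while offsets and sizes remain in binary;*
2. *the number of colors is at most a constant $t_0\ge3$.*

The case of finite existence rests on a size bound that needs neither restriction.

**Theorem 3.3.** *If there is a nonempty finite complete $A|B$-biregular graph, then there is one with $2^{s^{O(1)}}$ vertices, where $s$ is the binary length of $A$, $B$ and $p$.*

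Theorem 3.1 also limits the efficiency of the Presburger definability theorem of [1], without any complexity assumption.

**Corollary 3.4.** *There is $\epsilon>0$ such that no algorithm running in time $O(2^{s^\epsilon})$ maps $A,B,p$, of binary length $s$, to an existential Presburger formula defining the sizes of the finite complete $A|B$-biregular graphs. The same holds for nondeterministic algorithms whose runs output the disjuncts of such a formula, as in [1, Lemma 8.1].*

*Proof.* By the nondeterministic time hierarchy theorem, some language lies in $\mathrm{NTIME}(2^n)\setminus\mathrm{NTIME}(2^{\sqrt n})$. It reduces to complete membership with instances of length $O(n^c)$, for some $c$. An algorithm with $\epsilon=1/(3c)$, followed by the procedure of (F3), would decide the language in nondeterministic time $2^{O(n^{1/3})}$. ∎

### 3.2. From palette systems to the lower bound

The reduction passes through a coloring problem in which each vertex selects the colors that it may use.

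A *frame* is a finite bipartite graph whose nodes, called *classes*, have positive integer sizes. Its *host graph* has $|X|$ vertices for each class $X$. Two vertices are joined exactly when their classes are adjacent.

**Definition 3.5.** A *palette system* consists of a frame, a set of colors, and the following data for each class $X$:

- a division of the colors into those *counted* at $X$ and those *switched* at $X$;
- for each counted color $c$, a degree $a(X,c)$, at most the number of host vertices;
- a Boolean circuit mapping each input string, called a *label*, to a set of switched colors, called its *palette*.

A *solution* labels every host vertex and colors every host edge. Each vertex of $X$ must have exactly $a(X,c)$ edges of each counted color $c$. Every switched color on its edges must belong to the palette of its label.

**Lemma 3.6.** *It is NEXP-hard to decide whether a palette system with nine classes has a solution.*

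**Lemma 3.7.** *From a palette system with $\kappa$ classes one can compute, in polynomial time, a period, simple matrices $A,B$ with at most $18\kappa+2$ columns in total, and positive vectors $\bar M,\bar N$ with even sums, such that:*

- *(a) if the system has a solution, there is a complete $A|B$-biregular graph of size $\bar M|\bar N$;*
- *(b) if there is any $A|B$-biregular graph of size $\bar M|\bar N$, the system has a solution.*

*Proof of Theorem 3.1.* The membership problems are in NEXP, since we can guess the graph. For the existence problems the upper bound is [1, Corollary 3.4 and Remark 3.5], with nonemptiness added as a conjunct to the Presburger formula used there.

The two lemmas give hardness of both bipartite membership problems, with at most 164 columns. Let $A,B,\bar M,\bar N$ be the resulting instance.

*Forcing the sizes.* Add one column to each matrix, and call the vertices of the new parts *kings*. The old colors get the fixed entry $0$ in the new columns. Add the following colors, whose entries are all fixed, and are $0$ unless stated:

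- for each old column $i$ of $A$, a color with entry $1$ there and entry $M_i$ for right kings;
- for each old column $j$ of $B$, a color with entry $1$ there and entry $N_j$ for left kings;
- a color with entry $1$ in both king columns.

Call the new matrices $A',B'$. A complete $A|B$-biregular graph of size $\bar M|\bar N$ extends to a complete $A'|B'$-biregular graph with one king on each side. Deleting the kings from any $A'|B'$-biregular graph leaves an $A|B$-biregular graph.

Now take any nonempty complete $A'|B'$-biregular graph, finite or not. Every column has a positive entry, so both sides are nonempty. Each left vertex has exactly one edge whose color is available to right kings, and no other right vertex can use those colors. By completeness there is exactly one right king. Its degrees force $|U_i|=M_i$ for all $i$. Symmetrically, there is one left king and $|V_j|=N_j$. This proves hardness of both existence problems.

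*Digraphs.* With the kings, the sides have odd sizes $2\mu+1$ and $2\nu+1$. Use the outdegree and indegree matrices
$$
\begin{pmatrix}A'&0\\ \mu\cdots\mu&0\\ 0&\nu\cdots\nu\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&B'\\ \mu\cdots\mu&0\\ 0&\nu\cdots\nu\end{pmatrix}.
$$
In a regular digraph for these matrices, the last two colors stay inside the sides, and all other arcs go from left to right. Those other arcs form an $A'|B'$-biregular graph with the same part sizes, which is complete if the digraph is. Conversely, given a nonempty complete $A'|B'$-biregular graph, direct its edges to the right and put a regular tournament on each side. This proves hardness of all four digraph problems, with at most 166 columns. ∎

## 4. Proof of Lemma 3.6: forcing exponentially many labels

Fix an instance of succinct 3SAT. By repeating clauses and adding unused variables, we may assume $k\ge1$ and $h=k+3$. The *code* of a literal is the name of its variable followed by the truth value that makes the literal false.

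We will force the vertices to represent the nodes of the binary tree of depth $h$. A palette can only forbid edges, so it cannot demand that a node be represented. Instead, each node will ensure that each of its children is represented *at most once*. A count of the vertices on each level then shows that no node is missing.

**Classes.** Subscripts of classes, and first subscripts of the colors $e_{r,b}$ below, are read modulo 4. There are nine classes:

- for $r=0,1,2,3$, a class $Z_r$ of size $\sum\{2^i: 0\le i<h,\ i\equiv r \pmod 4\}$ and a class $K_r$ of size $1$;
- a class $Z_*$ of size $2^h$.

Each $Z_r$ is adjacent to $Z_{r+1}$ and to $K_r$. The class $Z_*$ is adjacent to $Z_k$ and to $Z_{k+2}=Z_{h-1}$. This frame is bipartite.

**Labels.** A label in $Z_r$ consists of a *level* $i<h$ with $i\equiv r\pmod 4$, an *address* in $\{0,1\}^i$, and a truth value. A label in $Z_*$ has level $h$, an address in $\{0,1\}^h$, and an index in $\{1,2,3\}$. Malformed strings are read as some fixed legal label. Labels in $K_r$ play no role.

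The pairs of levels $(i,i+1)$ and the pair $(k,h)$ are called *linked*. For each linked pair we define *test strings*, of equal length, for the labels on its two levels.

- For $(i,i+1)$, the test string on level $i$ is the address. On level $i+1$ it is the address without its last bit.
- For $(k,h)$, the test string on level $k$ is the address followed by the truth value. On level $h$, a label with address $w$ and index $j$ has the code of the $j$th literal of clause $w$.

**Colors.** There are four kinds.

1. A *census color* $\gamma_i$ for each $i<h$. It belongs to the palettes on level $i$.
2. *Child colors* $e_{r,b}$ for $r\in\{0,1,2,3\}$ and $b\in\{0,1\}$. A label on level $i\ge1$ whose address ends in $b$ has $e_{i-1,b}$ in its palette.
3. A *difference color* for each linked pair $(i,i')$, each position in its test strings, and each bit $b$. It belongs to a palette on level $i$ if the test string has $b$ in that position. It belongs to a palette on level $i'$ if the test string has $1-b$ there.
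4. An *idle color* for each unlinked pair of distinct levels. It belongs to all palettes on those two levels.

Palettes contain nothing else. At $Z_r$, the colors $e_{r,0}$ and $e_{r,1}$ are counted with degree $1$, and the others are switched. At $Z_*$ all colors are switched. At $K_r$ all colors are counted, with degree $2^i$ for $\gamma_i$ when $i\equiv r\pmod4$, and degree $0$ otherwise. The palette circuits can be built in polynomial time.

Two labels on linked levels share a difference color exactly when their test strings differ.

**From an assignment to a solution.** Give each string of length at most $h$ to exactly one vertex as its address. On level $k$, take the truth values from a satisfying assignment. On level $h$, let each index select a true literal.

Color the edge from a level-$i$ vertex to the vertex of $K_i$ with $\gamma_i$. Color the edge between the addresses $w$ and $wb$ with $e_{|w|,b}$. Every other edge between linked levels joins different test strings, so it can take a difference color. The remaining edges take idle colors. This is a solution.

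**From a solution to an assignment.** The vertex of $K_r$ is adjacent to all of $Z_r$. Its degrees show that exactly $2^i$ vertices have level $i$, for each $i<h$. The same is true for $i=h$, by the size of $Z_*$.

Consider an edge between linked levels. It cannot have a census color, an idle color, or a difference color of another pair. A vertex on level $i<h$ can meet child colors only with first subscript $i-1$ or $i$. A vertex on level $h$ can meet them only with first subscript $h-1=k+2$. Comparing subscripts modulo 4 gives two conclusions.

- (i) An edge between addresses $w$ and $wb$ has color $e_{|w|,b}$.
- (ii) An edge between levels $k$ and $h$ has a difference color of the pair $(k,h)$.

We show by induction on $i$ that every string of length $i$ is the address of exactly one vertex. This is clear for $i=0$. Assume it for $i<h$. The vertex with address $w\in\{0,1\}^i$ is adjacent to all vertices on level $i+1$, and it has only one edge of color $e_{i,b}$. By (i), at most one vertex has address $wb$. So the $2^{i+1}$ vertices on level $i+1$ have distinct addresses, and every address occurs.

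Level $k$ therefore defines a truth assignment, and level $h$ selects a literal from every clause. If a selected literal were false, its code would equal the test string of the vertex representing its variable. This contradicts (ii). ∎

## 5. Proof of Lemma 3.7: simulating palettes by periodic entries

A *residue system* consists of a frame, a set of colors and a modulus $p\ge2$. Each class $X$ either is *free* or has a residue $r(X,c)\in\{0,\dots,p-1\}$ for every color $c$. A coloring of some of the host edges is *valid* if every vertex of every non-free class $X$ has $c$-degree congruent to $r(X,c)$, for all $c$. It is *total* if it colors every host edge.

We first pass from palettes to residues, and then from residues to matrices.

### 5.1. Evaluating a circuit at every vertex

**Lemma 5.1.** *From a palette system with $\kappa$ classes one can compute in polynomial time a residue system with $6\kappa$ classes such that a solution yields a total valid coloring, and any valid coloring yields a solution.*

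*Proof.* Call the host vertices of the palette system *original*, and let $S$ be their number. We attach a gadget to each class $X$.

*The circuit as a subset sum.* This step is standard. Assume that the circuit of $X$ has at least one input, uses NOT and binary AND gates, and has a separate output gate for each switched color. For each input or gate $x$, take $0/1$ variables $x,\bar x$ and the equation $x+\bar x=1$. For a gate $z=\neg x$, add $x+z=1$. For a gate $z=x\wedge y$, add $x+y+2\bar z+z'=3$, with $z'$ a fresh variable.

No left-hand side can exceed $5$. Hence the system is equivalent to the single equation obtained by multiplying the $i$th equation by $(S+1)10^i$ and summing. Write this equation as $\sum_z w_z z=W$, and put $\Omega=\sum_z w_z$. The weights $w_z$ and the target $W$ are positive multiples of $S+1$, and $W\le\Omega$.

Identify each output variable with its switched color. The sets $I$ of variables with total weight $w(I)=W$ correspond to the labels, and the switched colors in $I$ form the palette.

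Make every other variable a new color, and add two more new colors $f$ and $g$. Call these new colors *private* to $X$. Choose one modulus $p$ that exceeds $\Omega+S$ for every class.

*The gadget.* Add five classes. In the table, $z$ ranges over the variables of $X$.

| Class | Size | Adjacent to | Nonzero residues |
|---|---|---|---|
| $P$ | $\Omega+S$ | $X,K_P,F$ | $\lvert X\rvert$ for $f$ |
| $Q$ | $\sum_z(p-w_z)$ | $X,K_Q,F$ | $\lvert X\rvert$ for $g$ |
| $K_P$ | $1$ | $P$ | $w_z$ for each $z$, and $S$ for $g$ |
| $K_Q$ | $1$ | $Q$ | $p-w_z$ for each $z$ |
| $F$ | $p-1$ | $P,Q$ | (free class) |

The class $X$ gets residue $a(X,c)$ for each counted color $c$, and residue $\Omega-W+S$ for $f$. All its other residues are $0$, except that of $g$. We choose this last residue so that the residues of $X$ sum, modulo $p$, to the degree of its vertices in the new host graph.

*From a valid coloring to a solution.* A degree is at least its residue. The residues of $K_P$ sum to $|P|$, so all edges at $K_P$ are colored and its degrees equal its residues. The same holds for $K_Q$. Define the *type* of a vertex of $P\cup Q$ to be the color of its edge to $K_P$ or $K_Q$.

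A vertex of $P$ has $p+|X|$ neighbors. It has residue $0$ in its type, so it has at least $p$ edges of that color. It also has at least $|X|$ edges of color $f$. Hence all its edges are colored, each with its type or with $f$. The same holds in $Q$, with $g$ in place of $f$.

Fix $u\in X$. By the choice of the residue of $g$, the number of uncolored edges at $u$ is a multiple of $p$. These edges can lead only to original vertices, of which there are fewer than $p$. So there are none.

A color that is counted at $X$, or private to another class, can occur at $u$ only on edges to original vertices. Its degree is then less than $p$ and equals its residue. Thus the counted colors have the right degrees. Moreover, no edge between original vertices has a private color, because its ends lie in two different classes.

A variable $z$ can color the edges from $u$ to $w_z$ vertices of $P$, to $p-w_z$ vertices of $Q$, and to fewer than $p$ original vertices. So its degree at $u$ is $0$ or $p$. Let $I$ be the set of variables of degree $p$. For $z\in I$, let $x_z$ and $y_z$ count the $z$-edges from $u$ to original vertices and to $P$, respectively. Then
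$$
w_z-x_z\le y_z\le w_z,\qquad \sum_{z\in I}x_z\le S. \tag{5.1}
$$

The color $f$ occurs at $u$ only on edges to $P$, and $|P|<p$. So its degree is exactly $\Omega-W+S$. If $y$ of these edges lead to the $S$ vertices of type $g$, then
$$
\Omega-\sum_{z\in I}y_z+y=\Omega-W+S .
$$
Hence $W-S\le\sum_{z\in I}y_z\le W$, and (5.1) gives $|w(I)-W|\le S$. Both $w(I)$ and $W$ are multiples of $S+1$, so they are equal.

Give $u$ the label corresponding to $I$. Every switched color at $u$ lies in $I$, and therefore in the palette. We have a solution.

*From a solution to a total valid coloring.* Keep the colors between original vertices. For $u\in X$, let $I$ correspond to its label, define $x_z$ as above, and put $x=\sum_{z\in I}x_z\le S$.

For each $z\in I$, use color $z$ from $u$ to all type-$z$ vertices of $Q$ and to $w_z-x_z$ type-$z$ vertices of $P$. This makes its degree $p$. Use $f$ toward the other $\Omega-W+x$ vertices of $P$ whose type is a variable, and toward $S-x$ vertices of type $g$. Use $g$ on all remaining edges at $u$. Every color other than $g$ has the right residue at $u$, and therefore so does $g$.

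Finally, join each vertex of $P\cup Q$ to $K_P$ or $K_Q$ by its type. Suppose it has $j$ edges of its type to $X$. Color $p-1-j$ of its edges to $F$ with its type. Color the other $j$ with $f$ if the vertex is in $P$, and with $g$ if it is in $Q$. Its two degrees become $p$ and $|X|$. ∎

### 5.2. Removing the free classes and the frame

*Proof of Lemma 3.7.* Apply Lemma 5.1. We remove the free classes by copying vertices until their degrees are multiples of $p$.

For each class $X$, add a class $X^*$ of size $(p-1)|X|$ with all residues $0$. If $X$ is not free, also add a class $X'$ of size $|X|$ with residues $-r(X,c)\bmod p$. If $X$ is free, give it all residues $0$ and let $X'$ denote $X$ itself. The new classes lie on the same side as $X$. For each pair $X,Y$ that was adjacent, add the adjacencies $X^*Y^*$, $X^*Y'$ and $X'Y^*$.

The old non-free classes acquire no new neighbors. So a valid coloring of the new system restricts to a valid coloring of the old one.

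Conversely, take a total valid coloring of the old system. Regard $X^*$ as $p-1$ copies of $X$ and $X'$ as one copy, and color each edge like the edge that it copies. A vertex of $X^*$, or of a formerly free class, sees $p$ copies of each old neighbor. A vertex of a newly added class $X'$ sees $p-1$ copies. All residues are therefore correct.

If necessary, add an isolated class of size $1$, with residues $0$, to make the number of vertices on a side even. There are now at most $18\kappa+2$ classes.

Give each class a column, with entry $r(X,c)^{+p}$ for color $c$. Let $\bar M,\bar N$ list the class sizes. For each non-adjacent pair $X,Y$ on opposite sides, add a color with fixed entries: $|Y|$ at $X$, $|X|$ at $Y$, and $0$ elsewhere. The matrices are simple.

In a biregular graph of size $\bar M|\bar N$, the color added for $X,Y$ occupies exactly $X\times Y$. Thus these graphs correspond to the valid colorings, and the complete ones correspond to the total valid colorings. ∎

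**Remark 5.2.** In Lemma 5.1 the label of a vertex is read from its degrees. Applying the whole reduction to a trivially satisfiable formula gives matrices of length $k^{O(1)}$, with at most 200 columns, that have a nonempty complete biregular graph. Every such graph has at least $2^k$ different degree vectors within a single part.

## 6. Proof of Theorem 3.2 for the membership problems

We divide a graph into a few single vertices and a few large blocks, and make the degrees within each block nearly equal. Between two large blocks, edge counts then suffice to guarantee a coloring.

### 6.1. Realizing nearly equal degrees

For integers $t,\Delta\ge1$ put
$$
\varepsilon=\frac1{16t},\qquad \eta=\frac{\varepsilon^2}{64t},\qquad T(t,\Delta)=4t^2\Delta^2\eta^{-6}.
$$
Note that $T$ is a polynomial in $t$ and $\Delta$.

**Lemma 6.1.** *Let $|U|=M$ and $|V|=N$ be at least $T=T(t,\Delta)$. Suppose each vertex $w$ has a demand $d_w(c)\in\mathbb N$ for each of $t$ colors, and:*

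1. *the demands of each vertex sum to the size of the opposite side;*
2. *the demands for color $c$ have the same total $e_c$ on both sides, and $e_c=0$ or $e_c\ge T$;*
3. *demands for the same color on the same side differ by at most $\Delta$.*

*Then some complete coloring of $U\times V$ has exactly these degrees.*

*Proof.* Assume $M\ge N$, and discard the colors with $e_c=0$. Call a color *sparse* if $e_c\le\varepsilon MN$, and *dense* otherwise. Some color is dense. Demands for $c$ are within $\Delta$ of $e_c/M$ on the left, and within $\Delta$ of $e_c/N$ on the right.

*Step 1: sparse colors, by edge swapping.* We use the swapping argument of [1, 9], treating the sparse colors in increasing order of $e_c$. For color $c$, insert any multigraph with the required degrees. Put $a=e_c/M+\Delta$ and $b=e_c/N+\Delta$. Each color inserted so far has left degrees at most $a$ and right degrees at most $b$.

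Suppose a $c$-edge $uv$ is parallel to another edge. At most $2tab$ edges of color $c$ meet a neighbor of $u$ or of $v$, and
$$
\frac{2tab}{e_c}\le 2t\Big(\varepsilon+\frac{3\Delta^2}{T}\Big)<1 .
$$
Choose a $c$-edge $u'v'$ that meets no such neighbor, and replace $uv,u'v'$ by $uv',u'v$. Degrees are preserved and the number of adjacent pairs increases. Repeating this removes all parallel edges.

*Step 2: dense colors, at random.* Call the pairs that are still uncolored *open*. A left vertex has at most $t(\varepsilon N+\Delta)\le N/8$ colored pairs, and a right vertex has at most $M/8$.

Let $o_w$ be the number of open pairs at $w$, which is the sum of its dense demands. Let $e$ be the sum of $e_c$ over the dense colors, and put $\rho_c=e_c/e$. By condition 3, $|d_w(c)-\rho_co_w|\le2t\Delta$ for every vertex $w$ and dense color $c$.

Independently for each $u\in U$, color its open pairs uniformly at random subject to its demands. An open pair $uv$ gets color $c$ with probability $d_u(c)/o_u$, which is within $4t\Delta/N$ of $\rho_c$. So the expected $c$-degree of $v$ is within $6t\Delta M/N\le\eta M$ of $d_v(c)$.

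For distinct $v,v'\in V$ and distinct dense colors $c,c'$, call $u$ *useful* if $uv$ gets $c$ and $uv'$ gets $c'$. Both pairs are open for at least $3M/4$ vertices $u$. Dense demands on the left are at least $\varepsilon N/2$, so each of these vertices is useful with probability at least $\varepsilon^2/4$.

The right degrees and the numbers of useful vertices make up at most $2t^2M^2$ sums of independent indicators. By (F4) and the inequality $\exp(x)\ge x^3/6$, the probability that one of them deviates from its mean by more than $\eta M$ is at most
$$
4t^2M^2\exp(-2\eta^2M)\le\frac{3t^2}{\eta^6M}<1 .
$$
Fix an outcome with no such deviation. Each right degree is then wrong by at most $2\eta M$, and each choice of $v,v',c,c'$ has at least $\varepsilon^2M/8$ useful vertices.

*Step 3: repair.* Fix a dense color $c_0$. While some color $c\ne c_0$ has a wrong degree, choose $v$ with too many $c$-edges and $v'$ with too few. Take a useful $u$ for $v,v',c,c_0$, and exchange the colors of $uv$ and $uv'$. This preserves the left degrees and reduces both errors in color $c$.

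Each right vertex takes part in at most $2t\eta M$ exchanges. So for any $v,v',c$, at most $4t\eta M=\varepsilon^2M/16$ useful vertices are ever spoiled, and one is always available. When all other colors are correct, so is $c_0$, by condition 1. ∎

### 6.2. Blocks and balancing

In this subsection, $G$ is a finite complete $A|B$-biregular graph with a fixed division into parts.

**Lemma 6.2.** *For every $T\ge2$, the parts can be divided into at most $(m+n+2mnt)T$ singleton blocks and at most one further block per part, called large, with the following properties. Every large block has at least $T$ vertices. Between two large blocks, each color has either no edges or at least $T$ edges.*

*Proof.* Start with the parts as candidates for large blocks. If a candidate has fewer than $T$ vertices, dissolve it into singletons. If a color has between $1$ and $T-1$ edges joining two candidates, remove their endpoints as singletons. Repeat while possible. Candidates only shrink, so the first rule applies at most $m+n$ times and the second at most $mnt$ times. ∎

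Given any partition of the two sides into blocks, let $d_w(Y,c)$ count the $c$-edges from $w$ to the block $Y$. The vector $d_w$ is the *profile* of $w$.

**Lemma 6.3.** *For any partition of the sides into blocks, $G$ can be recolored so that vertices lying in the same part and the same block have profiles that differ by at most $pt^2$ in each entry. The recoloring preserves completeness, biregularity with the given parts, and the number of edges of each color between any two blocks.*

*Proof.* Among the colorings that preserve these properties, take one minimizing the sum of the squares of all profile entries. Let $u,u'$ share a part and a block, and put $\delta=d_u-d_{u'}$. Exchanging the colors of $uv$ and $u'v$ affects no profiles except those of $u$ and $u'$.

We use the usual decomposition of a directed multigraph into simple cycles and simple paths. The *excess* of a node is its outdegree minus its indegree. Each path runs from a node of positive excess to a node of negative excess. The number of paths starting or ending at a node is the absolute value of its excess.

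For each opposite block $Y$, form a multigraph on the colors. It has an arc from the color of $uv$ to the color of $u'v$ for every $v\in Y$, so the excess of $c$ is $\delta(Y,c)$. Take a path of its decomposition, from $c$ to $c'$. Making the exchanges along this path lowers $d_u(Y,c)$ by one and raises $d_u(Y,c')$ by one, with the opposite effect on $u'$. Call this a *move* $(Y,c,c')$.

Any set of moves can be made together. In each entry, this shifts the values for $u$ and $u'$ toward each other by some $x$ with $0\le x\le|\delta(Y,c)|$. The sum of their squares falls by $2x(|\delta(Y,c)|-x)\ge0$.

Now form a second multigraph on the colors, whose arcs are the moves, and decompose it. The excess of $c$ is the $c$-degree of $u$ minus that of $u'$. Suppose $\delta(Y,c)>pt^2$. The $\delta(Y,c)$ moves of the form $(Y,c,\cdot)$ lie on distinct cycles or paths.

If one lies on a cycle, make the moves of that cycle. No degree changes.

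Otherwise, $p$ of these paths have the same first node $c_1$ and the same last node $c_2$. Make their moves. The old degrees of $u$ and $u'$ in color $c_1$ were different, so the entry for $c_1$ is periodic and they differed by a multiple of $p$. Each has now shifted by $p$ toward the other, so both are still permitted. The same holds for $c_2$.

In the entry $(Y,c)$ we have $x=1$ or $x=p$. So the sum of squares strictly decreases, a contradiction. ∎

### 6.3. Short certificates

Membership reduces to complete membership by adding one color for the missing edges. Its entry in a column is $r^{+p}$, where $r$ is the size of the opposite side minus the sum of the column's offsets, reduced modulo $p$. So we consider only complete membership.

**Unary period.** Put $\Delta=pt^2$ and $T=T(t,\Delta)$. Both are polynomial in the input length. A certificate divides the parts into polynomially many blocks, specified by their sizes. For each block it lists polynomially many profiles, with binary multiplicities. The verifier checks that:

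- the multiplicities sum to the block sizes, and these sum to the part sizes;
- each profile has total $|Y|$ toward each opposite block $Y$, and its degree in each color is permitted by its column;
- any two opposite blocks claim the same number of edges of each color between them;
- any two opposite non-singleton blocks satisfy the hypotheses of Lemma 6.1.

An accepted certificate yields a graph, one pair of blocks at a time. If one block is a singleton, the profiles in the other block dictate the colors, and the third check gives the singleton its correct degrees. Otherwise we apply Lemma 6.1.

Conversely, given a graph, apply Lemma 6.2 and then Lemma 6.3. The resulting profiles pass all the checks, but there may be too many of them. Within each block, append a coordinate $1$ to the profiles and apply (F2). This retains polynomially many of them, with the same total multiplicity and the same sum. The checks still hold.

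**Boundedly many colors.** Apply Lemma 6.3 with just the two blocks $U$ and $V$. Within a part, the degrees in each color are then congruent modulo $p$ and differ by at most $pt^2$. So each part has at most $(t^2+1)^t$ degree vectors.

Guess these vectors and their multiplicities, and check them against the columns and the part sizes. What remains is an instance with only fixed entries. The previous case applies to it with $p=1$.

**Hardness.** Dürr, Guíñez and Matamala [4] prove that it is NP-hard to decide whether a grid can be colored with three colors, given the number of cells of each color in each row and column. This is membership, complete or not, with three colors, fixed entries and singleton parts. ∎

### 6.4. Unary sizes

The conclusion of [1] also asks where membership passes from PTIME to NP when the sizes are in unary. In terms of the number of colors, the answer needs little beyond [4].

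**Proposition 6.4.** *With unary sizes, bipartite membership is in PTIME for one color, even with periodic entries. It is NP-complete for two or more colors.*

*Proof.* The problem is in NP, and hardness follows from [4] by leaving the third color blank.

For one color, try each possible number of edges. On each side, start from the offsets and repeatedly add $p$ to a smallest degree whose entry is periodic. Discard the number of edges if it cannot be reached exactly.

For convex $\phi$, the increment $\phi(d+p)-\phi(d)$ is nondecreasing in $d$. So the greedy sequence minimizes $\sum\phi(d_w)$ among the permitted sequences with that sum, for every convex $\phi$. Equivalently, it is majorized by all of them [10].

By the Gale–Ryser theorem, two sequences with equal sums are realizable exactly when one is majorized by the conjugate of the other [10]. Hence replacing either sequence by one that it majorizes preserves realizability. It suffices to test the two greedy sequences. ∎

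## 7. Proof of Theorem 3.3, and of Theorem 3.2 for finite existence

*Proof of Theorem 3.3.* Call a quantity *small* if it is $2^{s^{O(1)}}$. Let $G$ be a nonempty finite complete $A|B$-biregular graph. Let $q$ be one more than the maximum of $p$ and all offsets. Put $\Delta=3qt$ and $T=T(t,\Delta)$, so that $T\ge18qt$. Apply Lemma 6.2, and call the vertices of the singleton blocks the *core*. The core is small.

For a non-core vertex $w$, an opposite large block $Y$ and a color $c$, define the *reduced degree* $r_w(Y,c)$ as follows. It is $d_w(Y,c)$ if that is less than $q$. Otherwise it is the least integer at least $q$ that is congruent to $d_w(Y,c)$ modulo $p$. Reduced degrees are less than $2q$. The *kind* of $w$ consists of its block and its reduced degrees. The number of kinds is small.

*Marking.* Mark the following small set of non-core vertices:

- $T$ vertices of each large block;
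- the endpoints of $T$ edges of each color that occurs between each pair of large blocks;
- for each core vertex and color $c$, $q$ of its non-core $c$-neighbors, or all of them if there are fewer.

The new graph will consist of the core, the marked vertices, and a multiset of copies of unmarked vertices. Edges at the core are copied from $G$. Edges between large blocks will be rebuilt.

*Degrees in the core.* Give each unmarked non-core vertex $w$ a vector in $(\mathbb Z/p\mathbb Z)^D$. Its first coordinate is $1$. The others indicate, for each core vertex $u$ and color $c$, whether $uw$ is a $c$-edge. The dimension $D$ is small. Put $\theta=p^2D$.

Let $n_\tau$ be the number of unmarked vertices of kind $\tau$. If $n_\tau<\theta$, keep them all. Otherwise, consider the subgroup generated by their vectors. It is generated by at most $D\log_2p$ of them, since each necessary new generator at least doubles its size. So the sum of the $n_\tau$ vectors equals the sum of a multiset of at most $\theta$ of them.

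Adding $p$ copies of a vector does not change the sum. We can therefore replace these vertices by $b_\tau+py_\tau$ copies with the same sum, for any $y_\tau\in\mathbb N$. Here $b_\tau$ is the least integer at least $\theta$ that is congruent to $n_\tau$.

Any such replacement leaves the degrees in the core permitted. Indeed, if a core vertex has an unmarked non-core $c$-neighbor, then it has $q$ marked ones. Its entry for $c$ is then periodic, and its $c$-degree keeps its residue and stays at least $q$.

*Choosing the multiplicities.* For opposite large blocks $X,Y$ and a color $c$, let $R(X,Y,c)$ be the sum of $r_w(Y,c)$ over the new version of $X$. Require
$$
R(X,Y,c)\ge R(Y,X,c)\quad\text{whenever the entry of $X$ for $c$ is fixed.} \tag{7.1}
$$
These are at most $2mnt$ linear inequalities in the $y_\tau$. The original multiplicities satisfy them, since degrees governed by a fixed entry are not reduced. The coefficients and the number of unknowns are small. After adding slack variables, (F3) gives a small solution. Fix one.

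*Rebuilding the edges.* Consider opposite large blocks $X,Y$. Their new sizes $M,N$ are at least $T$, and are congruent to the old sizes modulo $p$. In $G$, the most frequent color $c_0$ between them has average degree at least $T/t\ge q$ on both sides. So both entries for $c_0$ are periodic.

For $c\ne c_0$, start with the reduced degrees as demands. The totals on the two sides are congruent modulo $p$. If they differ, (7.1) shows that the side with the smaller total has a periodic entry. Add multiples of $p$ to its demands until the totals agree. If both entries are periodic, add a further $pT$ to each total. On each side, spread all the added multiples of $p$ as evenly as possible.

The common total $e_c$ is $0$ or at least $T$; when an entry is fixed, this follows from the marking. Also $e_c\le3q\max(M,N)$, and demands on one side differ by at most $3q$. Thus a demand in $X$ is at most
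$$
e_c/M+3q\le 9qN/T\le N/(2t),
$$
and symmetrically a demand in $Y$ is at most $M/(2t)$.

Give $c_0$ the remaining demand at each vertex. This is at least half the size of the opposite block, so it exceeds $2q$, and its total is at least $T$. It is congruent to the old number of $c_0$-edges toward that block, and it varies by at most $3qt$ on each side. Lemma 6.1 now colors all pairs between the two blocks.

Under a fixed entry, every demand equals the old number $d_w(Y,c)$. Under a periodic entry, it is congruent to that number and is at least $\min(d_w(Y,c),q)$. So all degrees are permitted. The new graph is nonempty, complete, biregular and small. ∎

*Proof of Theorem 3.2 for finite existence.* By Theorem 3.3 we can guess the part sizes in binary and then use the certificates of Section 6.3.

For hardness we use the NP-complete problem of deciding whether $W\ge1$ is a nonnegative integer combination of given positive integers $w_1,\dots,w_r\le W$ [6, problem MP10]. Put $w_0=0$. Let $A$ have the columns $(w_i,\,W-w_i)^{\mathsf T}$ for $0\le i\le r$, and let $B$ have the single column $(1,\,W-1)^{\mathsf T}$.

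A nonempty complete biregular graph has $W$ vertices on each side, and its first color partitions the right side into sets with sizes among the $w_i$. Conversely, such a partition, padded with empty sets to $W$ sets, gives a graph. The instance has two colors and no periodic entries, so it meets both restrictions. ∎

## 8. Related work

The biregular graph method originates in [9], and the problems studied here were formulated in [1]. Later work gives exponential-size descriptions of the spectra of $\mathrm C^2$ [3], and decides a logic that combines local and global Presburger quantifiers [2]. Those results take a formula as input, and a formula describes exponentially many types implicitly. Theorem 3.1 applies after all colors and parts have been listed.

With fixed entries and unary sizes, membership is the color tomography problem, whose last open case was settled in [4]. The closest work with binary multiplicities is on huge tables. Onn [11] studies three-way tables with two fixed dimensions and a binary number of layers, and places feasibility in NP ∩ coNP for a variable number of layer types. Onn and Sarrabezolles [12] improve this to polynomial time. In our problems both sides of the graph are exponentially large, and degrees may be prescribed only up to a period.

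Several of our ingredients are borrowed. The difference colors are the standard nondeterministic communication protocol for inequality of strings. Combining binary addresses with cardinality bounds is familiar from description logic [17], where existential restrictions are available to generate the addresses. In Section 4 their existence has to be derived from upper bounds. The name "king" comes from [7], and the use of (F2) for two-variable logic goes back to Pratt-Hartmann [16].

## 9. Conclusion

The NEXP bound of [1] for the graph existence problem is tight when the period is in binary, even with boundedly many parts. For finite bipartite graphs it drops to NP once the period is in unary or the number of colors is bounded.

We have not extended the NP bounds to digraphs or to infinite graphs. We have also made no attempt to minimize the number of columns in Theorem 3.1, and we do not know the complexity when each matrix has a single column.
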